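# The Price of Implementability in Risk-Based Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static risk-based group testing scheme is fixed once and uses only the risk ranking of each batch, whereas a dynamic scheme is redesigned from the numerical risks of every batch. The cost gap between them, called the price of implementability, has so far been assessed by simulation. We bound it for all independent risk distributions and for elimination schemes, in which a negative pool clears its members and the remaining subjects are tested individually. These include Dorfman, hierarchical, and array schemes. We assume no dilution and no restriction on pool sizes. Let $N$ be the batch size and $D$ the optimal dynamic cost. (1) For a fixed number $s$ of stages and bounded overlap between pools, the gap is $O(\sqrt D+\log^*N)$. This also holds for imperfect tests, under a standard condition on the misclassification costs. (2) In the same setting with perfect tests, the worst-case gap has exact order $\sqrt D+\alpha_s(N)$ and the worst-case cost ratio is asymptotic to $\alpha_s(N)$, where $\alpha_s$ is the $s$th function of the inverse Ackermann hierarchy. For Dorfman testing, this ratio is asymptotic to $\log^*N$. (3) With perfect tests and unrestricted overlap, the gap is $O(\sqrt{D\log N}+\log^3N)$. The static schemes are built from a single past batch and a rough value of $D$.

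**Keywords:** group testing • risk-based testing • static schemes • order statistics • value of information • prophet inequalities

## 1. Introduction and Motivation

Group testing lowers the cost of screening by applying one test to the combined specimens of several subjects (Dorfman 1943). When subjects differ in *risk*, that is, in their probability of being positive, a laboratory can save more by letting the risks guide the pooling. Under a *dynamic* scheme, it observes the risks in each batch and designs the pools afresh. Under a *static* scheme, it fixes one layout of pools and always places the subject with the $i$th highest risk in the $i$th position. The static option needs no reconfiguration of equipment, and its daily operation needs no numerical risk estimates.

Aprahamian, Bish, and Bish (2020) formulate the design of static Dorfman schemes and call the resulting increase in cost the *price of implementability*. For a risk distribution fitted to chlamydia data, their simulations put this price between 0.4% and 4.5%, decreasing in the batch size. They raise the question of how far this finding carries to other settings, and they propose hierarchical and overlapping schemes as further research. This leaves open whether a ranking is *always* almost as useful as the risks themselves, whatever the population and however elaborate the pooling.

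Continuity alone does not answer this question. Pooling is most valuable at low prevalence, where pools are large and one misplaced subject can trigger many retests. Moreover, the order statistics of a batch fluctuate at every rank, and the risks may span many orders of magnitude. A direct coupling argument therefore gives a bound proportional to the largest pool size (Remark 3), which can exceed the entire testing cost.

The literature on heterogeneous populations mainly concerns the design of one kind of scheme or the other. Hwang (1975) and Aprahamian et al. (2019) find optimal dynamic Dorfman schemes for perfect and imperfect tests, respectively. McMahan et al. (2012a, b) and Black et al. (2015) design risk-based Dorfman, array, and hierarchical schemes, and Li et al. (2014) relate the number of tests to the entropy of known risks. Lock et al. (2026) prove a factor-two bound for a different comparison: both of their policies know the risks, the objective is welfare under a test budget, and "dynamic" means adapting to test outcomes. We are not aware of an earlier distribution-free bound on the price of implementability, even for Dorfman testing.

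Our contributions are as follows. All concern elimination schemes with independent risks, no dilution, and unrestricted pool sizes. First, for any fixed number of stages and bounded overlap, we show that the price is at most of order $\sqrt D+\log^*N$, where $D$ is the optimal dynamic cost (Theorem 1). The constant depends on neither the batch size nor the risk distributions. The result allows imperfect tests under the cost condition of Aprahamian et al. (2020), and it covers both their expectation-based and their robust objective. Second, for perfect tests, we remove the bound on overlap at the expense of logarithmic terms (Theorem 2). Third, for perfect tests, we prove lower bounds that determine the order of the worst-case price for every fixed number of stages and every finite bound on overlap (Theorem 3 and Corollary 1). The relative price thus vanishes once $D$ is large compared with $\log^*N$, yet no constant bounds it over all instances.

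Several of our ideas have precedents. Shifting sorted items so that one instance dominates another goes back to Fernandez de la Vega and Lueker (1981), and Rhee and Talagrand (1993) use a solved sample as a template in stochastic bin packing. Competing with a fully informed optimizer from one sample is the theme of single-sample prophet inequalities (Azar et al. 2014). Ackermann-type hierarchies arise in unbounded search (Bentley and Yao 1976, Reingold and Shen 1991), and random thinning of monotone events is a standard tool. The main new device here is a geometric *ladder* of spare positions, merged into the template. It makes the template fail so rarely at low risks that the damage can be charged to the template's own optimality, without reference to pool sizes.

Section 2 introduces the notation, and Section 3 formulates the two models. Section 4 gives the construction and the upper bounds, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the appendix.

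## 2. The Notation and the Decision Problem

A batch consists of $N$ subjects with independent random risks $P_1,\dots,P_N\in[0,1]$. Their distributions are arbitrary and need not be identical. Given $\boldsymbol P$, subject $i$ is positive with probability $P_i$, independently of the others. We write $\boldsymbol P^{\downarrow}=(P_{(1)},\dots,P_{(N)})$ for the risks in nonincreasing order. Schemes are defined on a finite set of *slots*, each of which holds one subject.

**Definition 1.** An *$s$-stage elimination scheme*, $s\ge2$, is a finite list of *pools*. Each pool is a nonempty set of slots and has a stage in $\{1,\dots,s-1\}$. Repetitions are allowed. At stage $j<s$, every stage-$j$ pool that still has an uncleared member is tested, and a negative result clears all of its members. At stage $s$, each uncleared subject is tested individually and classified by that result. Cleared subjects are classified as negative.

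A subject who belongs to no pool is simply tested individually.

**Definition 2.** A *chain* is a list of pools with strictly increasing stages, each contained in its predecessor. A scheme has *width* at most $d$ if, for every slot, the pools containing it can be divided into at most $d$ chains. We write $\mathcal A(s,d)$ for the class of $s$-stage elimination schemes of width at most $d$, with $d=\infty$ meaning no restriction.

Thus $\mathcal A(2,1)$ is Dorfman testing (see also Remark 2), and $\mathcal A(s,1)$ is $s$-stage hierarchical testing. An array in which intersections of positive rows and columns are retested lies in $\mathcal A(2,2)$, or in $\mathcal A(3,2)$ if it has a master pool. The class $\mathcal A(2,d)$ allows any design with at most $d$ pools per subject. Every class is closed under combining schemes on disjoint slot sets. Unless stated otherwise, $d$ is finite.

Given the subjects' statuses, test results are independent. A test is positive with probability $Se$ if it includes a positive subject, and with probability $1-Sp$ otherwise, where $Se>0$ and $Se\ge1-Sp$. Tests are *perfect* if $Se=Sp=1$. A test costs $1$, a false negative costs $\lambda_1\ge0$, and a false positive costs $\lambda_2\ge0$. We adopt the standing condition of Aprahamian et al. (2020),
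$$\lambda_1(1-Se)\ge\lambda_2(1-Sp),\tag{1}$$
and use the constants
$$L=d(s-1),\qquad \varphi=(1-Sp)^L,\qquad \kappa=1+\lambda_2(1-Sp),$$
$$K=\kappa+\lambda_1(1-Se^{L+1}),\qquad M=L+3K.$$
Each slot lies in at most $L$ pools. For perfect tests, $\varphi=0$ and $\kappa=K=1$.

Finally, for integers $k\ge0$, define
$$f_1(k)=2^k,\qquad f_{i+1}(0)=1,\qquad f_{i+1}(k+1)=f_i(f_{i+1}(k)),$$
and let $\alpha_i(N)=\min\{k:f_i(k)\ge N\}$. Each $f_i$ is strictly increasing, $f_{i+1}\ge f_i$, and the range of $f_{i+1}$ is contained in that of $f_i$. The function $\alpha_2$ is the iterated logarithm $\log^*$, and every $\alpha_i$ tends to infinity.

## 3. Optimization Models and the Objective Function

### 3.1. Static and Dynamic Models

Fix a class $\mathcal A(s,d)$. Let $c(A,\boldsymbol p)$ be the expected testing and misclassification cost of scheme $A$ when its slots hold independent subjects with risks $\boldsymbol p$. Let $\mathrm{OPT}(\boldsymbol p)=\min_Ac(A,\boldsymbol p)$. The optimal static and dynamic costs are
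$$\mathrm{Stat}=\min_A\mathbf E\big[c(A,\boldsymbol P^\downarrow)\big],\qquad \mathrm{Dyn}=\mathbf E\big[\mathrm{OPT}(\boldsymbol P)\big].$$
Both minimizations range over the whole class, so pools need not consist of consecutive ranks. Clearly $\mathrm{Stat}\ge\mathrm{Dyn}\ge1$. The price of implementability is $\mathrm{Stat}-\mathrm{Dyn}$.

### 3.2. The Objective Function

Let $X_v$ indicate that the subject in slot $v$ is positive, $Y_v$ that this subject is tested individually, and $Y_T$ that pool $T$ is tested. If $v$ lies in $\ell_v$ pools, then $\mathbf E[Y_v\mid X_v=1]=Se^{\ell_v}$. The expected misclassification cost of $v$ is
$$\mathbf E\big[\lambda_1X_v(1-Se\,Y_v)+\lambda_2(1-Sp)(1-X_v)Y_v\big].$$
Adding the tests and collecting terms gives
$$c(A,\boldsymbol p)=\mathbf E\Big[\sum_TY_T+\kappa\sum_vY_v+\sum_v\beta_vX_v\Big],\tag{2}$$
where $\beta_v=\lambda_1-(\lambda_1Se+\lambda_2(1-Sp))Se^{\ell_v}$. By (1), $0\le\beta_v\le K-\kappa$. In particular, a slot that belongs to no pool costs at most $K$.

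*Deleting* a slot means removing it from the slot set and from all pools, and discarding any pool that becomes empty. Vector inequalities are coordinatewise, and $\partial_v$ denotes the derivative with respect to the risk in slot $v$.

**Lemma 1.** *Let $A\in\mathcal A(s,d)$.*

1. *The function $c(A,\cdot)$ is multilinear and nondecreasing.*
2. *If $p_v=0$, then deleting $v$ gives a scheme in $\mathcal A(s,d)$ of cost at most $c(A,\boldsymbol p)-\kappa\varphi$.*
3. *If $\Lambda\ge1$ and $\boldsymbol r\le\boldsymbol p\le\Lambda\boldsymbol r$, then $\partial_vc(A,\boldsymbol p)\le\Lambda^{d-1}\partial_vc(A,\boldsymbol r)$ for all $v$.*
4. *If $A$ is optimal for $\boldsymbol r$, then $r_v\,\partial_vc(A,\boldsymbol r)\le K$ for all $v$.*

**Remark 1.** In Aprahamian et al. (2020), the tester observes independent estimates $\tilde P_i$. The true risk is a nondecreasing function $\rho(\tilde P_i,\Xi_i)$ of the estimate and an independent error $\Xi_i\in[-\delta,\delta]$, with $\mathbf E[\rho(p,\Xi_i)]=p$. Their expectation-based objective is ours with $P_i=\tilde P_i$. By Lemma 1(1), the worst-case errors for every scheme are $\Xi_i=\delta$. Their robust objective is therefore ours with $P_i=\rho(\tilde P_i,\delta)$, and ranking by $\tilde P_i$ also ranks these values. Our upper bounds apply to both objectives, each compared with its own dynamic counterpart.

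## 4. Structural Properties and Algorithms

### 4.1. A Static Scheme from One Past Batch

Fix $\varepsilon\in(0,1/2]$, and let $h$ be the power of two with $12d/\varepsilon\le h<24d/\varepsilon$. Let $\boldsymbol Q$ be the risk vector of a past batch, that is, an independent copy of $\boldsymbol P$. Each slot $v$ in the following construction carries a *nominal risk* $r_v$.

**Ladder Algorithm.**

1. Duplicate each entry of $\boldsymbol Q$ independently with probability $\varepsilon$. Call the enlarged vector $\boldsymbol Q^+$ and the new entries *twins*.
2. Find a scheme $A^+$ that is optimal for $\boldsymbol Q^+$. Its slots have nominal risks $\boldsymbol Q^+$.
3. Add $N$ *ladder slots*, the $j$th of which has nominal risk $4^{-\lfloor(j-1)/h\rfloor}$. Test them by the scheme $A^{\mathrm{lad}}$ of Lemma 5.
4. Sort all slots by nonincreasing nominal risk. Reserve the $i$th slot for the subject of rank $i$, for $i=1,\dots,N$, and delete the other slots.

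The output does not depend on $\boldsymbol P$, so it is a static scheme. We first bound the cost of the twins.

**Lemma 2.** $\mathbf E[\mathrm{OPT}(\boldsymbol Q^+)]\le(1+\varepsilon)^{d+2}\,\mathrm{Dyn}$.

For a vector $\boldsymbol p$, let $n_{\boldsymbol p}(t)$ be the number of entries greater than $t$. The largest shortfall of the template is
$$S=\max_{t\in[0,1]}\big(n_{\boldsymbol P}(t)-n_{\boldsymbol Q^+}(t)\big)\in\{0,\dots,N\}.$$
The twins keep it of order $1/\varepsilon$, regardless of $N$.

**Lemma 3.** $\mathbf E[e^{\varepsilon S/4}]\le2$.

Let $p_v$ be the actual risk of the subject assigned to slot $v$, with $p_v=0$ for the slots deleted in step 4. The next lemma shows that a slot of low nominal risk can be overloaded only when $S$ is large.

**Lemma 4.** *Let $\Lambda=4^{S/h}$. Every slot with $p_v>r_v$ has $r_v\ge1/\Lambda$, and hence $\boldsymbol p\le\Lambda\boldsymbol r$. Moreover, $\sum_v(p_v-r_v)_+\le S$.*

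The ladder is itself cheap to test. Define
$$\psi(N)=\begin{cases}\alpha_s(N),&\text{if }Sp=1,\\ L\log^*N,&\text{if }Sp<1.\end{cases}$$

**Lemma 5.** *There is a scheme $A^{\mathrm{lad}}\in\mathcal A(s,d)$ on the ladder slots such that, for every $\Lambda\ge1$ and every risk vector $\boldsymbol p\le\Lambda\boldsymbol r$ on these slots,*
$$c(A^{\mathrm{lad}},\boldsymbol p)\le\kappa\varphi N+\psi(N)+\Lambda Mh.$$

The term $\kappa\varphi N$ is recovered when slots are deleted in step 4.

### 4.2. Bounds on the Price of Implementability

**Theorem 1.** *Let $s\ge2$ and $d<\infty$, and assume (1). For every $N$, all independent risk distributions, and every $\varepsilon\in(0,1/2]$, the expected cost of the output of the Ladder Algorithm is at most*
$$(1+\varepsilon)^{d+2}\,\mathrm{Dyn}+\frac{40dM}{\varepsilon}+\psi(N),\tag{3}$$
*where the expectation includes the past batch and the duplications. Consequently,*
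$$\mathrm{Stat}-\mathrm{Dyn}\le32d\sqrt{M\cdot\mathrm{Dyn}}+120d^2M+\psi(N).\tag{4}$$

For a fixed class and fixed costs, the relative price is therefore $O(\mathrm{Dyn}^{-1/2}+\log^*N/\mathrm{Dyn})$. It is governed by the cost of a batch, and it can vanish even when a batch contains fewer than one positive subject on average.

The algorithm needs no description of the risk distributions, and knowing $\mathrm{Dyn}$ within a constant factor is enough to tune $\varepsilon$ up to a constant-factor loss in (4). It solves one dynamic instance with at most $2N$ subjects. For Dorfman testing as in Remark 2, this is one shortest path computation (Aprahamian et al. 2019), with no integrals over order statistics.

**Remark 2.** Aprahamian et al. (2019, 2020) treat a group of size one as an individual test with no retest, which amounts to forbidding pools of size one in $\mathcal A(2,1)$. For perfect tests this changes neither optimum. For imperfect tests, Theorem 1 holds under their convention with the same constants. We verify this after its proof.

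**Remark 3.** If pools are limited to $b$ subjects, a routine coupling gives a different bound. Changing one status changes the expected cost by at most $C_b=Lb(L+1+\lambda_1+\lambda_2)$. Applying the optimal scheme for $\boldsymbol Q^\downarrow$ to $\boldsymbol P^\downarrow$ then gives a price of at most
$$C_b\int_0^1\mathbf E|n_{\boldsymbol P}(t)-n_{\boldsymbol Q}(t)|\,dt\le C_b\Big(2\sum_i\mathbf E[P_i]\Big)^{1/2}.$$
This argument tolerates dilution, but the bound grows with $b$. Theorem 1 has no such dependence.

At very low prevalence, the best two-stage designs place each subject in a growing number of pools (Mézard and Toninelli 2011). The next result is uniform in both the width and the number of stages.

**Theorem 2.** *There is an absolute constant $C$ such that, for perfect tests, the class $\mathcal A(s,\infty)$ with any $s\ge2$, every $N\ge2$, and all independent risk distributions,*
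$$\mathrm{Stat}-\mathrm{Dyn}\le C\big(\sqrt{\mathrm{Dyn}\cdot\ln N}+\ln^3N\big).$$

## 5. Worst-Case Study: Matching Lower Bounds

Neither growing term in (4) can be removed, even for identically distributed risks.

**Theorem 3.** *Consider perfect tests and any class $\mathcal A(s,d)$ with $s\ge2$ and $d\le\infty$.*

1. *Let $0<m\le N$. Suppose each risk equals $1$ with probability $m/(2N)$, equals $1/8$ with probability $m/(2N)$, and equals $0$ otherwise. Then $\mathrm{Dyn}\le m+1$ and*
$$\mathrm{Stat}-\mathrm{Dyn}\ge(\sqrt m-5)/96.$$
2. *Let $y=\alpha_s(N)\ge10$. Suppose each risk equals $1$ with probability $1/(yN)$ and $0$ otherwise. Then $\mathrm{Dyn}\le1+1/y$ and*
$$\mathrm{Stat}\ge y-\log^*y-3.$$

In the first population, the boundary between two risk classes fluctuates over about $\sqrt m$ ranks, and no layout serves both classes well there. In the second, a static scheme must locate a boundary of unknown position within $s$ stages. For fixed $N$, both optimal costs are continuous under weak convergence of the risk distribution. The same bounds therefore hold, up to an arbitrarily small error, for suitable continuous distributions.

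**Corollary 1.** *Consider perfect tests, and fix $s\ge2$ and $d<\infty$. For $2\le D\le N$,*
$$1+\sup\{\mathrm{Stat}-\mathrm{Dyn}:\ \mathrm{Dyn}\le D\}=\Theta\big(\sqrt D+\alpha_s(N)\big),$$
*with constants depending only on $s$ and $d$. Moreover, as $N\to\infty$,*
$$\sup\frac{\mathrm{Stat}}{\mathrm{Dyn}}=(1+o(1))\,\alpha_s(N).$$
*The suprema may be taken over independent risks or over iid risks. For Dorfman testing, $\alpha_s(N)=\log^*N$.*

Thus, additional stages reduce the worst-case ratio, whereas additional overlap leaves its leading term unchanged. Neither removes the square-root term.

## 6. Conclusions and Suggestions for Future Research

For elimination schemes with independent risks, a fixed number of stages, and bounded width, a ranking is asymptotically as useful as the numerical risks whenever the dynamic cost is large compared with $\log^*N$. This extends the observation of Aprahamian et al. (2020) to arbitrary risk distributions and to hierarchical and overlapping schemes. For perfect tests, we determine the exact order of the worst-case loss.

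The results have limits. Our constants are not optimized, and they are too large to reproduce the percentages observed for batches of at most 100 subjects. We do not limit the number of distinct pool sizes, and we treat dilution only through Remark 3. Our lower bounds assume perfect tests. Finally, the proofs rely on the cost being monotone in the risks, which need not hold when new pools are formed in response to test results. Whether the price is $O(\sqrt{\mathrm{Dyn}})$ for unrestricted adaptive procedures remains open.

## Appendix A. Mathematical Proofs

**Proof of Lemma 1.** Identify a status vector with its set $x$ of positive slots. Give each pool $T$ an independent uniform variable $U_T$ on $[0,1]$. Call $T$ *reactive* if it meets $x$ and $U_T\le Se$, or if it misses $x$ and $U_T\le1-Sp$. Let a tested pool be positive exactly when it is reactive.

A slot is then uncleared at the start of stage $j$ if and only if all earlier pools containing it are reactive. The variable $Y_v$ is the indicator of this event for $v$ and $j=s$. The variable $Y_T$ is the maximum of these indicators over the members of $T$, at the stage of $T$.

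Fix the variables $U_T$, and let $g$ be any of the functions $Y_T$, $Y_v$, $X_v$ of $x$. Since $Se\ge1-Sp$, the function $g$ is nondecreasing. With (2), this proves part 1.

For part 2, deleting a negative slot preserves chains and changes the reactivity of no remaining pool. Hence no remaining term of (2) increases. The term $\kappa\mathbf E[Y_v]\ge\kappa(1-Sp)^{\ell_v}\ge\kappa\varphi$ disappears.

For part 3, we first show that
$$g(x)=1\quad\Longrightarrow\quad g(x')=1\text{ for some }x'\subseteq x\text{ with }|x'|\le d.\tag{5}$$
This is trivial for $X_v$. Otherwise, take an uncleared slot that witnesses $g(x)=1$. In each of its at most $d$ chains, find the smallest pool that meets $x$, if there is one, and select one positive member. The selected set $x'$ meets exactly the same pools of these chains as $x$ does, which proves (5).

Now draw $X$ with risks $\boldsymbol p$, and retain each $u\in X$ independently with probability $r_u/p_u\ge1/\Lambda$. The retained set has risks $\boldsymbol r$, and it contains the set $x'$ of (5) with probability at least $\Lambda^{-d}$. Therefore
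$$\mathbf E_{\boldsymbol p}[g]\le\Lambda^d\,\mathbf E_{\boldsymbol r}[g].\tag{6}$$
Similarly, $\partial_v\mathbf E_{\boldsymbol p}[g]$ is the probability that $g(X\cup\{v\})=1$ and $g(X\setminus\{v\})=0$. On this event, the set given by (5) for $X\cup\{v\}$ must contain $v$, so it has at most $d-1$ other elements. If these are retained, the event still holds after thinning, by monotonicity. Thus $\partial_v\mathbf E_{\boldsymbol p}[g]\le\Lambda^{d-1}\partial_v\mathbf E_{\boldsymbol r}[g]$. Averaging over the $U_T$ and summing in (2) proves part 3.

For part 4, setting $r_v$ to zero lowers the cost by exactly $r_v\partial_vc(A,\boldsymbol r)$. By part 2, deleting $v$ and testing it separately gives a scheme of cost at most $c(A,\boldsymbol r)-r_v\partial_vc(A,\boldsymbol r)+K$. The optimality of $A$ gives the claim. □

**Proof of Lemma 2.** Condition on $\boldsymbol Q=\boldsymbol q$, and let $A$ be optimal for $\boldsymbol q$. Let $\xi_v$ indicate that $v$ has a twin $v'$, and put $v'$ in exactly the pools that contain $v$. This preserves the width.

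Let $\bar X_v=\max\{X_v,\xi_vX_{v'}\}$. These variables are independent, with means between $q_v$ and $(1+\varepsilon)q_v$. The enlarged scheme tests the same pools as $A$ does on $\bar X$, and it tests $v'$ individually exactly when it tests $v$. Its expected cost is therefore
$$\mathbf E\Big[\sum_TY_T(\bar X)+\kappa\sum_v(1+\xi_v)Y_v(\bar X)\Big]+(1+\varepsilon)\sum_v\beta_vq_v.$$
Conditioning on $\xi_v=1$ raises the mean of $\bar X_v$ by a factor of at most two and leaves the other coordinates unchanged. Since $\mathbf E[Y_v]$ is nonnegative, nondecreasing, and affine in that mean, we get $\mathbf E[\xi_vY_v(\bar X)]\le2\varepsilon\mathbf E[Y_v(\bar X)]$.

By (6), the expected cost is at most $(1+2\varepsilon)(1+\varepsilon)^dc(A,\boldsymbol q)\le(1+\varepsilon)^{d+2}\mathrm{OPT}(\boldsymbol q)$. Averaging over $\boldsymbol Q$ completes the proof. □

**Proof of Lemma 3.** A family of random variables is *negatively associated* (NA) if any two nondecreasing functions of disjoint subfamilies have nonpositive covariance. We use two published facts.

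- A union of independent NA families is NA, and nondecreasing functions of disjoint subfamilies of an NA family are NA (Joag-Dev and Proschan 1983).
- Let $\Delta_0,\dots,\Delta_n$ be bounded and NA, and let $\Delta_0^*,\dots,\Delta_n^*$ be independent with the same marginals. Then $\mathbf E f(\max_k\sum_{j\le k}\Delta_j)\le\mathbf E f(\max_k\sum_{j\le k}\Delta^*_j)$ for every nondecreasing convex $f$ (Shao 2000, Theorem 1).

The negative of an NA vector is NA. So is a nonnegative vector with at most one nonzero coordinate: after subtracting their values at zero, two nondecreasing functions of disjoint coordinates are nonnegative and have product zero.

Fix thresholds $1=t_0>t_1>\dots>t_n\ge0$. Put $\Delta_0=0$. For $k\ge1$, let $\Delta_k$ be the number of entries of $\boldsymbol P$ in $(t_k,t_{k-1}]$ minus the number of entries of $\boldsymbol Q^+$ there. Each $P_i$ contributes to at most one interval, as does each $Q_i$ together with its twin. These contributions are independent, so $(\Delta_k)$ is NA.

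Let $z=e^{\varepsilon/2}$ and $u_i=\Pr(t_k<P_i\le t_{k-1})$. Then
$$\mathbf E[z^{\Delta_k}]=\prod_i\big(1+u_i(z-1)\big)\Big(1-u_i\Big(1-\frac{1-\varepsilon}z-\frac\varepsilon{z^2}\Big)\Big)\le\exp\Big(\frac{(z-1)(z(z-1)-\varepsilon)}{z^2}\sum_iu_i\Big).$$
This is at most one, because $z(z-1)=e^\varepsilon-e^{\varepsilon/2}\le\varepsilon e^\varepsilon/2\le\varepsilon$.

Hence $z^{\Delta_0^*+\dots+\Delta_k^*}$ is a nonnegative supermartingale starting at one. By the maximal inequality, the largest partial sum $S^*$ satisfies $\Pr(e^{\varepsilon S^*/4}\ge x)\le x^{-2}$ for $x\ge1$. Thus $\mathbf E[e^{\varepsilon S^*/4}]\le2$. Shao's theorem transfers this bound to $\max_k(n_{\boldsymbol P}(t_k)-n_{\boldsymbol Q^+}(t_k))$. The counting functions are right-continuous step functions, so refining dyadic grids and applying monotone convergence proves the lemma. □

**Proof of Lemma 4.** Let $r_{(i)}$ be the $i$th largest nominal risk, and suppose that $P_{(i)}>r_{(i)}=t$. Then $n_{\boldsymbol P}(t)\ge i$ and $n_{\boldsymbol r}(t)\le i-1$. The number of ladder slots with nominal risk above $t$ is therefore
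$$n_{\boldsymbol r}(t)-n_{\boldsymbol Q^+}(t)\le n_{\boldsymbol P}(t)-1-n_{\boldsymbol Q^+}(t)\le S-1.$$
Thus $1\le S\le N$, and the $S$th ladder slot has nominal risk at most $t$. It follows that $t\ge4^{-S/h}=1/\Lambda$. Since all risks are at most one, $\boldsymbol p\le\Lambda\boldsymbol r$. Finally,
$$\sum_{i=1}^N(P_{(i)}-r_{(i)})_+=\int_0^1\big(n_{\boldsymbol P}(t)-n_{\boldsymbol r}(t)\big)_+\,dt\le S.\qquad\square$$

**Proof of Lemma 5.** Write $h=2^{a_0}$. For $a\ge0$, *block $a$* consists of the at most $h$ ladder slots of nominal risk $4^{-a}$. Test block $0$ individually, at cost at most $Kh$. Divide the other slots into groups as follows, ignoring empty groups.

- For $1\le a\le a_0$, cut block $a$ into consecutive *head groups* of size $2^a$. There are fewer than $h$ head groups.
- For $k\ge0$, form a *tail group* from the blocks $a_0+b$ with $f_2(k)\le b<f_2(k+1)$. Since nonempty blocks have $b<N$, there are at most $\log^*N$ tail groups.

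The last nonempty group may be incomplete.

Because $4^{a_0}=h^2$, the total actual risk in the blocks from $a_0+b$ onward is at most
$$\frac{4\Lambda}{3h}\,4^{-b}.\tag{7}$$
A tail group that starts at block $a_0+b$ has at most $h2^b$ members. By the union bound,
$$\sum_{\text{groups }G}|G|\Pr(G\text{ contains a positive})\le\Lambda\sum_{a=1}^{a_0}h2^{-a}+\frac{4\Lambda}3\sum_{b\ge1}2^{-b}\le2\Lambda h.\tag{8}$$
Also, the total actual risk outside block $0$ is at most $\Lambda h/3$.

*Case I: $Sp<1$.* Use each group as a pool $d$ times at each of the stages $1,\dots,s-1$. This scheme has width at most $d$ and performs at most $Lh+L\log^*N$ pooled tests. For a slot $v$ in group $G$,
$$\mathbf E[Y_v]\le\varphi+\Pr(G\text{ contains a positive}).$$
By (8), the slots outside block $0$ contribute at most $\kappa\varphi N+2K\Lambda h$ to the last two sums in (2). The total cost is at most $\kappa\varphi N+L\log^*N+\Lambda(L+3K)h$.

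*Case II: $Sp=1$.* Use each head group once, at stage $1$. At stage $j=1,\dots,s-1$, put $i=s+1-j$. For each $k\ge0$, pool the blocks $a_0+b$ with $f_i(k)\le b<f_i(k+1)$. These partitions are nested, so the width is one, and the last partition consists of the tail groups. The bound of Case I on the last two sums in (2) still applies, now with $\varphi=0$.

Stage $1$ has at most $h+\alpha_s(N)$ pools. For $i\ge3$, a pool starting at offset $b=f_i(k)$ ends just before offset $f_{i-1}(b)$. It therefore contains at most $b$ pools of the next stage, and these are tested only if it contains a positive subject. By (7), each of the $s-2$ later pooled stages uses at most $\frac{4\Lambda}{3h}\sum_{b\ge1}b4^{-b}\le\Lambda$ tests in expectation. The expected number of pooled tests is thus at most
$$h+\alpha_s(N)+(s-2)\Lambda\le\alpha_s(N)+\Lambda Lh,$$
which completes the proof. □

**Proof of Theorem 1.** Let $\Lambda=4^{S/h}$. Since $h\ge12d/\varepsilon$, we have $\Lambda\le\Lambda^d\le e^{\varepsilon S/8}$. Also $S\le\frac8{e\varepsilon}e^{\varepsilon S/8}$. Lemma 3 and Jensen's inequality give
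$$\mathbf E[\Lambda]\le\sqrt2,\qquad\mathbf E[S\Lambda^d]\le6/\varepsilon.\tag{9}$$

Consider the slots of $A^+$, and let $\bar{\boldsymbol p}$ be the coordinatewise maximum of $\boldsymbol p$ and $\boldsymbol r$. By Lemma 4, the segment from $\boldsymbol r$ to $\bar{\boldsymbol p}$ lies between $\boldsymbol r$ and $\Lambda\boldsymbol r$. By Lemma 4 and Lemma 1(4), every slot with $p_v>r_v$ has $\partial_vc(A^+,\boldsymbol r)\le K\Lambda$. Integrating along the segment and using parts 1 and 3 of Lemma 1, we obtain
$$c(A^+,\boldsymbol p)\le c(A^+,\bar{\boldsymbol p})\le c(A^+,\boldsymbol r)+K\Lambda^d\sum_v(p_v-r_v)_+\le\mathrm{OPT}(\boldsymbol Q^+)+KS\Lambda^d.$$

Step 4 deletes at least $N$ slots, all with $p_v=0$. By Lemma 1(2), this saves at least $\kappa\varphi N$. Together with Lemma 5, the cost of the output on $\boldsymbol P^\downarrow$ is at most
$$\mathrm{OPT}(\boldsymbol Q^+)+KS\Lambda^d+\Lambda Mh+\psi(N).$$
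By Lemma 2, (9), and $h<24d/\varepsilon$, its expectation is at most
$$(1+\varepsilon)^{d+2}\mathrm{Dyn}+\frac{6K}\varepsilon+\frac{34dM}\varepsilon+\psi(N).\tag{10}$$
Since $3K\le M$, this proves (3).

The output is independent of $\boldsymbol P$, so (3) also bounds $\mathrm{Stat}$. Take $\varepsilon=\min\{1/(d+2),\,2\sqrt{M/\mathrm{Dyn}}\}$. Then $(1+\varepsilon)^{d+2}\le1+2(d+2)\varepsilon\le1+6d\varepsilon$. Moreover,
$$6d\varepsilon\,\mathrm{Dyn}\le12d\sqrt{M\cdot\mathrm{Dyn}},\qquad\frac{40dM}\varepsilon\le20d\sqrt{M\cdot\mathrm{Dyn}}+120d^2M.$$
This proves (4). □

**Verification of Remark 2.** Work in $\mathcal A(2,1)$ with pools of size one forbidden. Adding twins preserves this class. Replacing a pool of size one by an individual test adds at most $K$ to the cost. Lemma 1(4) therefore holds with $2K$ in place of $K$.

For a fixed risk vector, some optimal Dorfman scheme has groups that are consecutive in risk order (Aprahamian et al. 2019). Choose such a scheme as $A^+$, and break ties in step 4 consistently with its order and with that of the ladder. The retained slots form an initial segment of each, so at most two pools of size one arise. Replace these by individual tests. In (10), the term $6K/\varepsilon$ becomes $12K/\varepsilon+2K\le6M/\varepsilon$, and (3) still follows. □

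**Proof of Theorem 2.** Parts 1 and 2 of Lemma 1 apply to every scheme, since each has some finite width. Below, $C$ denotes absolute constants that may change from line to line.

*Step 1: a simple two-stage design.* We use standard random pooling. Consider $n$ subjects with risks in $(2^{-k},2^{1-k}]$, where $k\ge1$, and let $u=\lceil12n2^{-k}\rceil+k$. Distribute the subjects independently and uniformly among $2u$ first-stage pools, and repeat this $k$ times independently.

The number of positives has mean at most $u/6$. By the Chernoff bound, it reaches $u$ with probability at most $2^{-u}\le2^{-k}$. If it does not, a given negative subject remains uncleared with probability at most $2^{-k}$. Some realization of the design therefore costs at most $2uk+4n2^{-k}\le C(nk2^{-k}+k^2)$.

Summing over $k\le\lceil2\log_2N\rceil$, any risks $q_v>N^{-2}$ can be handled in two stages at cost at most
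$$C\Big(\sum_vq_v\log_2(2/q_v)+\ln^3N\Big).\tag{11}$$
On the other hand, every positive subject is tested individually, so $\mathrm{OPT}(\boldsymbol q)\ge\sum_vq_v$ for every $\boldsymbol q$. The test results form a prefix-free code for the statuses, so the entropy bound gives $\mathrm{OPT}(\boldsymbol q)\ge\sum_vq_v\log_2(1/q_v)$. Hence
$$\sum_vq_v\log_2(2/q_v)\le2\,\mathrm{OPT}(\boldsymbol q).\tag{12}$$

*Step 2: the template.* Form $\boldsymbol Q^+$ as before, and let $m=\lceil12\varepsilon^{-1}\ln N\rceil$. Combine four schemes:

- an optimal scheme for $\boldsymbol Q$, with the slots of risk at most $N^{-2}$ deleted;
- the design of step 1 for the twins of risk above $N^{-2}$;
- $m$ individually tested slots of nominal risk $1$;
- one first-stage pool of $N$ slots of nominal risk $N^{-2}$.

The last scheme costs at most $2$ at its nominal risks. By (11) and (12), the expected total cost at the nominal risks is at most $(1+C\varepsilon)\mathrm{Dyn}+m+C\ln^3N$. Assign ranks and delete slots as in step 4 of the Ladder Algorithm.

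*Step 3: domination.* If $S\le m$, then $n_{\boldsymbol r}(t)\ge n_{\boldsymbol P}(t)$ for all $t$. Indeed, $n_{\boldsymbol r}(t)=n_{\boldsymbol Q^+}(t)+m$ for $N^{-2}\le t<1$, and $n_{\boldsymbol r}(t)\ge N$ for smaller $t$. In this case $\boldsymbol p\le\boldsymbol r$, so the actual cost is at most the nominal cost.

By Lemma 3, $\Pr(S>m)\le2N^{-3}$. At the nominal risks, the first scheme costs at most $N$ and tests each of its pools with probability at least $N^{-2}$. It therefore has at most $N^3$ pools. By (11), the second scheme has at most $C(N+\ln^3N)$ pools. The output thus never performs more than $CN^3$ tests, and the event $S>m$ contributes at most $C$ to its expected cost.

Taking $\varepsilon=\min\{1/2,\sqrt{\ln N/\mathrm{Dyn}}\}$ completes the proof. □

**Proof of Theorem 3.** In both parts, a dynamic scheme can test the subjects of nonzero risk individually and place all others in one pool. This gives the stated bounds on $\mathrm{Dyn}$. Fix any static scheme $A$.

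*Part 1.* Condition on the number $Z$ of nonzero risks. The number $J$ of risks equal to one is then binomial with parameters $(Z,1/2)$. Let $\boldsymbol p^k$ be the ordered risk vector when $J=k$, and put
$$R(k)=c(A,\boldsymbol p^k)-\mathrm{OPT}(\boldsymbol p^k)\ge0.$$
We claim that, for every even $w\ge2$ with $k+w\le Z$,
$$R(k)+R(k+w)\ge w/12.\tag{13}$$

Let $W=\{k+1,\dots,k+w\}$, and let $n_W$ be the number of pools of $A$ that meet $W$. The slots after $W$ have the same risks under $\boldsymbol p^k$ and $\boldsymbol p^{k+w}$. Let $V$ be the optimal cost for these slots alone.

Fix the statuses of the first $k+w$ slots. Discard the pools that contain a positive subject among them, and then delete these $k+w$ slots. The result is a scheme in the same class on the remaining slots, so its expected cost is at least $V$. The discarded pools clear nobody, so each test that this scheme performs corresponds to a distinct test performed by $A$.

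Under $\boldsymbol p^{k+w}$, all $n_W$ pools meeting $W$ are tested by $A$, and all of them are among the discarded pools. Therefore $c(A,\boldsymbol p^{k+w})\ge k+w+n_W+V$. Since $\mathrm{OPT}(\boldsymbol p^{k+w})\le k+w+V$, we get
$$R(k+w)\ge n_W.$$

Under $\boldsymbol p^k$, a pool with $j$ members in $W$ clears at most $j(7/8)^j\le8/e<3$ of them in expectation. Hence $c(A,\boldsymbol p^k)\ge k+(w-3n_W)+V$. Dorfman testing of $W$ in pairs costs at most $3w/4$, so $\mathrm{OPT}(\boldsymbol p^k)\le k+3w/4+V$. Thus
$$R(k)\ge w/4-3n_W.$$
The two bounds give $R(k)+3R(k+w)\ge w/4$, which implies (13).

Let $\pi_k=\Pr(J=k\mid Z)$, and suppose $Z\ge16$. By unimodality, the total variation distance between $J$ and $J+1$ is $\max_k\pi_k\le Z^{-1/2}$. Hence $\sum_k\min\{\pi_k,\pi_{k+w}\}\ge1-w/\sqrt Z$. Taking $w$ to be the largest even integer not exceeding $\sqrt Z/2$, we obtain
$$\mathbf E[R(J)\mid Z]\ge\frac12\sum_{k=0}^{Z-w}\min\{\pi_k,\pi_{k+w}\}\big(R(k)+R(k+w)\big)\ge\frac w{48}\ge\frac{\sqrt Z-4}{96}.$$
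The resulting bound is trivial when $Z<16$. Finally, $Z$ has mean $m$ and variance at most $m$, so $\mathbf E|\sqrt Z-\sqrt m|\le\mathbf E|Z-m|/\sqrt m\le1$. Part 1 follows.

*Part 2.* Let $J$ be the number of risks equal to one, so that the positive slots are exactly $1,\dots,J$. Let $G$ be the expected cost of $A$. We may assume $G\le y$. With the convention $0^0=1$,
$$\Pr(J=k)\ge\binom Nk(yN)^{-k}(1-1/y)\ge\tfrac12(ky)^{-k},\qquad0\le k\le N.$$
Hence $A$ performs at most $B(k)=2y(ky)^k$ tests when $J=k$. Writing $z=k+y\ge10$, we have
$$z+B(k)+1\le4z^{2k+1}\le z^{2z}\le2^{z^2}.\tag{14}$$

A test on a set $T$ reveals only whether $J\ge\min T$. After each stage, the values of $J$ consistent with the results therefore form an integer interval $[k,k')$. The tests of the next stage are the same throughout this interval, so there are at most $B(k)$ of them. They split it into $n\le B(k)+1$ intervals. After stage $s$, all statuses are known and each interval is a singleton.

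Define $\sigma(k)=(k+y)^3$ and $\tau(k)=2^{\sigma(k)}$. We claim that every interval $[k,k')$ reached with $j$ stages remaining satisfies
$$\sigma(k')\le f_1(\sigma(k))\quad\text{if }j=1,\qquad\tau(k')\le f_j(\tau(k))\quad\text{if }j\ge2.\tag{15}$$

For $j=1$, we have $k'\le k+B(k)+1$, so (14) gives $\sigma(k')\le2^{3z^2}\le2^{z^3}$.

For $j\ge2$, apply the induction hypothesis to the $n$ subintervals in turn. Let $f^{(n)}$ denote the $n$-fold iterate. Since $\sigma\le\tau$, either form of (15) yields
$$\sigma(k')\le f_{j-1}^{(n)}(\tau(k)).\tag{16}$$
Because $\tau(k)\le f_j(\sigma(k))$, the right side is at most $f_j(\sigma(k)+n)$. Therefore
$$\tau(k')\le f_{j-1}\big(f_j(\sigma(k)+n)\big)=f_j(\sigma(k)+n+1)\le f_j(\tau(k)).$$
The last step uses (14) and $z^3+2^{z^2}+1\le2^{z^3}$. This proves (15).

All first-stage pools are tested, so the first stage splits $[0,N+1)$ into $n\le G+1$ intervals. Since $y^3\le2^y$, we have $\tau(0)\le2^{2^y}\le f_s(\log^*y+2)$. Applying (16) with $j=s$ gives
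$$N\le\sigma(N+1)\le f_s(\log^*y+2+n).$$
By the definition of $y=\alpha_s(N)$, it follows that $y\le\log^*y+G+3$. □

**Proof of Corollary 1.** The upper bounds follow from (4) and $\mathrm{Dyn}\ge1$. For the lower bound on the gap, use Theorem 3(1) with $m=D-1$, together with Theorem 3(2), in which $\mathrm{Dyn}\le2$. The added constant $1$ covers bounded values of $D$ and $\alpha_s(N)$. For the ratio, Theorem 3(2) gives
$$\frac{\mathrm{Stat}}{\mathrm{Dyn}}\ge\frac{y-\log^*y-3}{1+1/y}\ge y-\log^*y-4,$$
and $y=\alpha_s(N)\to\infty$. □

## References

Aprahamian H, Bish DR, Bish EK (2019) Optimal risk-based group testing. *Management Sci.* 65(9):4365–4384.

Aprahamian H, Bish EK, Bish DR (2020) Static risk-based group testing schemes under imperfectly observable risk. *Stochastic Systems* 10(4):361–390.

Azar PD, Kleinberg R, Weinberg SM (2014) Prophet inequalities with limited information. *Proc. 25th ACM-SIAM Sympos. Discrete Algorithms*, 1358–1377.

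Bentley JL, Yao ACC (1976) An almost optimal algorithm for unbounded searching. *Inform. Processing Lett.* 5(3):82–87.

Black MS, Bilder CR, Tebbs JM (2015) Optimal retesting configurations for hierarchical group testing. *J. Roy. Statist. Soc. Ser. C* 64(4):693–710.

Dorfman R (1943) The detection of defective members of large populations. *Ann. Math. Statist.* 14(4):436–440.

Fernandez de la Vega W, Lueker GS (1981) Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1(4):349–355.

Hwang FK (1975) A generalized binomial group testing problem. *J. Amer. Statist. Assoc.* 70(352):923–926.

Joag-Dev K, Proschan F (1983) Negative association of random variables, with applications. *Ann. Statist.* 11(1):286–295.

Li T, Chan CL, Huang W, Kaced T, Jaggi S (2014) Group testing with prior statistics. *Proc. IEEE Internat. Sympos. Inform. Theory*, 2346–2350.

Lock E, Lopez N, Marmolejo-Cossío F, Tello Ayala JR, Parkes DC (2026) Dynamic welfare-maximizing pooled testing. Preprint, arXiv:2601.22419.

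McMahan CS, Tebbs JM, Bilder CR (2012a) Informative Dorfman screening. *Biometrics* 68(1):287–296.

McMahan CS, Tebbs JM, Bilder CR (2012b) Two-dimensional informative array testing. *Biometrics* 68(3):793–804.

Mézard M, Toninelli C (2011) Group testing with random pools: Optimal two-stage algorithms. *IEEE Trans. Inform. Theory* 57(3):1736–1745.

Reingold EM, Shen X (1991) More nearly optimal algorithms for unbounded searching, part I: The finite case. *SIAM J. Comput.* 20(1):156–183.

Rhee WT, Talagrand M (1993) On line bin packing with items of random size. *Math. Oper. Res.* 18(2):438–445.

Shao QM (2000) A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.* 13(2):343–356.
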